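# Efficient Parameter Estimation in Degree-Corrected Block Models with Bounded Degrees

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a network with few edges per node, no node's community can be determined reliably. We ask how well the connectivity matrix $P$ can still be estimated. We study the degree-corrected block model with two balanced communities, an unknown degree distribution and bounded average degree. Everywhere above the Kesten–Stigum threshold, a polynomial-time estimator attains the optimal rate $n^{-1/2}$. For all but countably many edge densities, we prove that the model is locally asymptotically normal and that the estimator comes arbitrarily close to the exact local minimax constant. The Fisher information vanishes below the threshold. Above it, the information is positive and strictly smaller than it would be with observed labels. Knowing the expected degree of every node does not increase it.

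## 1 Introduction

When a block model is fitted to a network, the number that gets reported is often the strength of interaction between groups, such as the rate at which users of one political leaning link to the other. To attach a standard error to this number, or to compare two ways of computing it, we need to know how much information the graph holds about it.

A standard framework is the degree-corrected mixed membership (DCMM) model (Karrer and Newman, 2011; Jin, Ke and Luo, 2024). Its adjacency matrix $X$ has independent Bernoulli entries above the diagonal, with means $H=\Theta\Pi P\Pi^T\Theta$. Here $\Theta$ holds the degree parameters, $\Pi$ holds the memberships, and $P$ has unit diagonal. We take two communities and pure memberships, coded as spins $\sigma_i=\pm1$. Writing $P_{12}=(1-\lambda)/(1+\lambda)$ and $\theta_i=w_i\sqrt{t(1+\lambda)/n}$ gives
$$
H_{ij}=\frac tn\,\kappa_{ij},\qquad \kappa_{ij}=w_iw_j(1+\lambda\sigma_i\sigma_j). \tag{1}
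$$
The density $t$ and the weights $w_i$ determine the expected degrees, and estimating $P$ amounts to estimating $\lambda$. The case $w_i\equiv1$ is the sparse stochastic block model.

Our aim is the optimal error for $P$ in this model, including its constant. Section 2 gives the assumptions and defines the information. Section 3 presents the estimator and the lower bound, and Section 4 lists what remains open. The proofs are in the appendices.

Jiang and Fan (2024) ask for the optimal error for $P$ in the DCMM model, and they single out weak signals as an open direction. They assume $n\bar\theta^2\gg\log n$, where $\bar\theta$ is the mean degree parameter. Their rate $(n\bar\theta^2)^{-1/2}$ does not vanish at bounded degree. Noskov and Panov (2023) obtain faster rates in denser graphs with many pure nodes.

Efficiency is understood for block models whose degrees grow faster than $\log n$ (Bickel, Choi, Chang and Zhang, 2013). There all labels can be recovered, so the problem reduces to one with observed labels. At bounded degree this reduction fails. Small subgraph counts (Bickel, Chen and Levina, 2011) do not help in (1), because the local limit of the graph does not depend on $\lambda$.

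Consistent estimators above the threshold come from cycle counts (Mossel, Neeman and Sly, 2015) and non-backtracking eigenvalues (Bordenave, Lelarge and Massoulié, 2018; Gulikers, Lelarge and Massoulié, 2017). Decelle et al. (2011) proposed learning the parameters by belief propagation, on non-rigorous grounds. To our knowledge, no root-$n$ limit law or sharp efficiency bound was available for (1). Our main contributions are (i) a root-$n$ estimator, with standard errors, down to the threshold, and (ii) local asymptotic normality, which shows that its variance cannot be improved.

## 2 Notation and Assumptions

**Assumption 1.**

- (a) The spins are i.i.d. and uniform on $\{\pm1\}$.
- (b) The weights are i.i.d., independent of the spins, with a law $\nu$ of compact support in $(0,\infty)$.
- (c) $0<|\lambda|<1$ and $t>0$.

The parameters $(\lambda,t,\nu)$ are unknown. They are fixed as $n\to\infty$, except that we also consider local alternatives $\lambda_n=\lambda+h_n/\sqrt n$ with $h_n$ bounded. The Kesten–Stigum threshold is
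$$t_c=1/(\lambda^2\,\mathbb Ew^2).$$

Let $G$ be the multigraph with $\mathrm{Poisson}(H_{ij})$ edges between each pair $i<j$. For an edge $e=ij$, put $\sigma_e=\sigma_i\sigma_j$. If the spins were observed, the leading term of the score and the information per node would be
$$
S=\sum_{e\in G}\frac{\sigma_e}{1+\lambda\sigma_e},\qquad J_0=\frac{t(\mathbb Ew)^2}{2(1-\lambda^2)}.
$$

A *control function* is a bounded function $f$ of a tree with root $o$ and spins on its vertices, with three properties. It depends only on a ball of fixed radius about $o$. It is unchanged when all spins are flipped. Finally, for all values of the other spins,
$$
\sum_{\sigma_o=\pm1}f\cdot\prod_{j\sim o}(1+\lambda\sigma_o\sigma_j)=0. \tag{2}
$$
Let $f_v$ be its value on the ball about $v$ in $G$, or $0$ if that ball is not a tree. Put $M_f=\sum_vf_v$ and define
$$
J(t)=\inf_f\ \lim_{n\to\infty}n^{-1}\operatorname{Var}(S-M_f). \tag{3}
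$$
The limit exists by Lemmas A.2 and A.4. We suppress the dependence of $J$ on $(\lambda,\nu)$ and write $J(t\pm)$ for its one-sided limits.

Fix a bounded, continuous, nondecreasing loss $\ell$ on $[0,\infty)$. With $Z\sim N(0,1)$, set
$$
R_n(\hat\lambda;B)=\sup_{|h|\le B}\mathbb E_{\lambda+h/\sqrt n}\,\ell\big(|\sqrt n(\hat\lambda-\lambda)-h|\big),\qquad R(J)=\mathbb E\,\ell(|Z|/\sqrt J).
$$

## 3 Main Results

### 3.1 Estimator for $P$

The estimator spends a small fraction of the edges on noisy copies of the spins. We say that the nodes carry *ideal $(s,\eta)$-tags* if each node $v$ independently has $\mathrm{Poisson}(sw_v)$ tags, and each tag $x$ at $v$ has an independent sign $\omega_x$ with mean $\eta\sigma_v$.

A *pattern* $\alpha$ is a finite tree with unsigned tags on its vertices, together with a nonempty set $A$ of these tags of even cardinality. Its size is its total number of vertices, edges and tags. Let $l_\alpha$ count the edges with an odd number of tags of $A$ on each side. On a copy of $\alpha$ in the graph, the product of the signs in $A$ has mean $m_\alpha(\lambda)=\eta^{|A|}\lambda^{l_\alpha}$, whatever $\nu$ and $t$ are. We therefore use
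$$
g_\alpha(\lambda)=\sum_{\text{copies of }\alpha}\Big(\prod_{x\in A}\omega_x-m_\alpha(\lambda)\Big). \tag{4}
$$

For a graph and $\tau\in\{0,\pm1\}^n$, let $\hat a$ be the mean of $\tau$ over edge ends. Let $\hat c_1+\hat a^2$ be the mean of $\tau_i\tau_j$ over edges $ij$. Let $\hat c_2+\hat a^2$ be the mean of $\tau_i\tau_j$ over paths of length two with ends $i,j$.

**Algorithm 1.** Input: $X$ and tuning constants $\epsilon,\eta\in(0,1/4)$ and $k\ge5$.

1. Color the edges independently with $0,1,2,3,4$, using probabilities $1-4\epsilon,\epsilon,\epsilon,\epsilon,\epsilon$. Call the resulting graphs $X^{(0)},\dots,X^{(4)}$.
2. Compute the second non-backtracking eigenvector of $X^{(0)}$. Score each node by summing the entries on its incoming edges. List the at most $n+1$ sign vectors $\tau^0$ obtained by thresholding the scores.
3. Orient $X^{(1)}$ at random, with out-degrees $N_j$. Among the vectors $\tau_j=\tau^0_j1\{N_j=m\}$, $0\le m\le n$, choose one that maximizes $|\hat c_1|$ on $X^{(2)}$.
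4. Compute $\hat a,\hat c_1,\hat c_2$ on $X^{(3)}$ and put $\tilde\lambda=\hat c_2/\hat c_1$.
5. Keep each edge of $X^{(4)}$ with probability $\eta$ and orient it at random, say $i\to j$. Give $i$ a tag whose sign has mean $\eta(\tau_j-\hat a)/|\hat c_2|^{1/2}$, clipped to $[-1,1]$.
6. On the tagged graph $X^{(0)}$, form the vector $g=(g_\alpha(\tilde\lambda))$ over patterns of size at most $k$. Put $\Gamma=-g'(\tilde\lambda)$ and
$$\Omega=\sum_v(D_vg)(D_vg)^T-\sum_e(D_eg)(D_eg)^T,$$
where $D_xg$ is the contribution of the copies that contain the vertex or edge $x$.
7. Return $\hat I=\Gamma^T\Omega^{-1}\Gamma$, $\ \hat\lambda=\tilde\lambda+\Gamma^T\Omega^{-1}g/\hat I$ and $\hat P_{12}=(1-\hat\lambda)/(1+\hat\lambda)$.

Undefined quantities are set to zero. For fixed tuning constants the running time is polynomial. The following proposition explains steps 1–5.

**Proposition 3.1.** *Suppose $(1-4\epsilon)t>t_c$. Under any local alternatives $\lambda_n$, the following hold, with asymptotic bounds that do not depend on $(h_n)$.*

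*(a) $\tilde\lambda-\lambda_n=O_P(n^{-1/2})$.*

*(b) Let $s=\epsilon\eta t\,\mathbb Ew/2$. There is a coupling with ideal $(s,\eta)$-tags, independent of $X^{(0)}$ given the weights and spins, such that with probability at least $1-\delta(\eta)-o(1)$ the tags of step 5 agree with them up to $O_P(1)$ tags and a global sign. For fixed $\epsilon$, $\delta(\eta)\to0$ as $\eta\to0$.*

**Theorem 3.1.** *Let Assumption 1 hold, with $t>t_c$. Then*
$$
\limsup_{\epsilon\to0}\ \limsup_{\eta\to0}\ \limsup_{k\to\infty}\ \sup_{B<\infty}\ \limsup_{n\to\infty}R_n(\hat\lambda;B)\le R\big(J(t-)\big).
$$
*Moreover, if $(1-4\epsilon)t>t_c$ and $k\ge5$, the Kolmogorov distance between the law of $\hat I^{1/2}(\hat\lambda-\lambda)$ and $N(0,1)$ is at most $\delta(\eta)+o(1)$.*

### 3.2 Lower Bounds for $P$

For the lower bound we also reveal the weights. Let $L_n(h)$ be the likelihood ratio of $\lambda+h/\sqrt n$ to $\lambda$, based on $(X,w_1,\dots,w_n)$.

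**Theorem 3.2.** *Let Assumption 1 hold.*

*(a) $J$ is nondecreasing in $t$. It vanishes for $t<t_c$, and $0<J(t)<J_0$ for $t>t_c$.*

*(b) Suppose that $t\ne t_c$ and that $J$ is continuous at $t$. Then there are statistics $Z_n$, converging in law to $N(0,J(t))$, such that for every $h$*
$$\log L_n(h)=hZ_n-\tfrac12h^2J(t)+o_P(1).$$
*The same holds for the likelihood ratio based on $X$ alone.*

*(c) For every $t>t_c$ and all estimators $\bar\lambda_n$, even those that know $t$, $\nu$ and the weights,*
$$\sup_{B<\infty}\ \liminf_{n\to\infty}R_n(\bar\lambda_n;B)\ge R\big(J(t+)\big).$$

The two theorems give the rate $n^{-1/2}$ for every $t>t_c$. A monotone function has at most countably many jumps, so the constants also agree for all but countably many $t$. The optimal asymptotic variance of $\sqrt n(\hat P_{12}-P_{12})$ is then
$$\frac{(1+P_{12})^4}{4J(t)}.$$

The key step is to split the complete-data score $S$, up to an arbitrarily small error, into two parts. One part is $M_f$, which is asymptotically independent of the graph. The other is a linear combination of the statistics (4), which we can compute. Splitting a score into observed and missing parts is classical (Louis, 1982). The point here is that both parts are sums of local terms, although the posterior has long-range order.

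The argument is in the spirit of the Boltzmann–Gibbs principle (Brox and Rost, 1984) and of Varadhan's (1993) treatment of closed forms. It uses the boundary irrelevance property of Abbe et al. (2021), whose proof by channel comparison is due to Yu and Polyanskiy (2024). Starting a local computation from weakly recovered labels goes back to Mossel, Neeman and Sly (2016).

## 4 Discussion

At bounded degree, unknown labels inflate the optimal variance by the factor $J_0/J>1$, while unknown expected degrees cost nothing.

Several questions remain. We expect $J$ to be continuous but have not proved it. At a jump, our bounds place the optimal variance between $1/J(t+)$ and $1/J(t-)$. We do not treat $t=t_c$, and we have no data-driven rule for the tuning constants.

The theorems also do not cover unbalanced communities, more communities or mixed memberships. Step 3 of Appendix C needs only that edge probabilities are bilinear in the latent variables, which is true in every DCMM model. The main obstacle to an extension is Lemma D.1, which is specific to symmetric binary spins.

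## Appendix A. Basic Results

**Trees.** Let $T$ be the following Galton–Watson tree with ideal tags. Its root $o$ has weight and spin as in Assumption 1. The children of a vertex of type $(w,\sigma)$ form a Poisson process with intensity $\frac t2ww'(1+\lambda\sigma\sigma')\,\nu(dw')$, for $\sigma'=\pm1$. Given the shape and the weights, the root spin is uniform and the $\sigma_e$ are i.i.d. with mean $\lambda$.

Let $T'$ be an independent copy with root $o'$. Let $T\oplus T'$ join the roots by an edge, keeping $o$ as the root. If $T_c$ is the subtree of a child $c$, the Mecke formula gives
$$
\mathbb E\sum_{c\sim o}\varphi(T-T_c,T_c)=t\,\mathbb E[\kappa_{oo'}\varphi(T,T')]. \tag{5}
$$

Balls of fixed radius in $G$ converge in total variation to balls in $T$. Their sizes are dominated by those of a Poisson branching process, which have all exponential moments. The Efron–Stein inequality gives
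$$
\operatorname{Var}\Phi(G)\le\sum_v\mathbb E\big(\Phi(G)-\Phi(G-v)\big)^2. \tag{6}
$$
Hence the average over $v$ of a local function, bounded by a power of the ball size, converges in $L^2$ to its mean on $T$.

**Polynomials.** A *marked tree* $F$ is a finite tree with weights, spins and signed tags. Its *shape* is the tree with its unsigned tags. Its *elements* are its vertices, edges and tags, and $|F|$ is their number. A subtree may contain any subset of the tags on its vertices.

A *polynomial* is a statistic $q(G)=\sum_{F\subseteq G}\phi(F)$, summed over subtrees. Its kernel $\phi$ is bounded, invariant under isomorphism, and zero for large $|F|$. We call $q$:

- *observable* if $\phi$ depends only on the shape and the tag signs;
- *even* if $\phi$ is invariant under flipping all spins and signs;
- *centered* if $\phi$ has conditional mean zero, given shape and weights, under the measure $\rho$ below.

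Let $\rho=\rho_{t,s}$ be the limiting mean number of marked subtrees per node. For each shape, it is the following measure divided by the number of automorphisms:
$$
\prod_v\tfrac12\nu(dw_v)\ \prod_et\kappa_e\ \prod_{x\text{ a tag at }v}\tfrac s2w_v(1+\eta\omega_x\sigma_v).
$$
Form $T_F$ by grafting onto each vertex of $F$ an independent copy of $T$ with that root type. Define
$$\hat q(F)=\mathbb E\sum_{F\subseteq F'\subseteq T_F}\phi(F').$$
The map $\phi\mapsto\hat q$ is injective, because the two agree on the largest trees in the support.

Two overlapping subtrees of a tree intersect in a subtree, and under $\rho$ their remaining parts integrate independently. Therefore
$$
\int\sum_{F_1\cup F_2=F,\ F_1\cap F_2\ne\emptyset}\phi(F_1)\phi'(F_2)\,\rho(dF)=\int\hat q\,\hat q'\,d\rho=:\langle q,q'\rangle. \tag{7}
$$
This is a sparse form of the usual orthogonal decomposition of subgraph counts (Janson, 1994). We identify $q$ with $\hat q\in L^2(\rho)$.

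A *rooted polynomial* is $u(G,x)=\sum_{F\ni x}\psi(F,x)$, where $x$ ranges over elements of one kind. Define $\hat u(F,x)$ as above. We write $u(T)$ if $x$ is the root of $T$. We write $u(T,T')$ if $x$ is the joining edge of $T\oplus T'$. We write $u(T,\omega)$ if $x$ is a new tag of sign $\omega$ at the root. Applying (7) to pairs of subtrees that contain $x$ gives
$$
\|u\|^2:=\int\sum_{x\in F}\hat u(F,x)^2\,d\rho=
\begin{cases}
\mathbb E\,u(T)^2&\text{(vertices)},\\
\frac t2\,\mathbb E[\kappa_{oo'}u(T,T')^2]&\text{(edges)},\\
\frac s2\,\mathbb E\sum_\omega w_o(1+\eta\omega\sigma_o)u(T,\omega)^2&\text{(tags)}.
\end{cases} \tag{8}
$$

The choice $\psi(F,x)=\phi(F)$ gives the vertex and edge gradients $D_Vq$ and $D_Eq$. A tree has one more vertex than it has edges, so
$$
\|q\|^2=\|D_Vq\|^2-\|D_Eq\|^2. \tag{9}
$$

Let $\mathcal P$ be the space of even, centered polynomials that involve neither weights nor tags, and let $\mathcal H_t$ be its closure. Then $S\in\mathcal P$ and $\|S\|^2=J_0$. Also $\hat S$ equals $\sigma_e/(1+\lambda\sigma_e)$ on single edges and vanishes elsewhere.

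**Lifting.** For $t\le t'$ and $s\le s'$, put $\beta(F)=(t/t')^{\#\text{edges}}(s/s')^{\#\text{tags}}$. Let $Qq$ be the polynomial with kernel $\beta\phi$. It is the mean of $q$ over random thinnings from $(t',s')$ to $(t,s)$. We write $Q_{t'}$ to show the target density. Since $\rho_{t,s}=\beta\rho_{t',s'}$,
$$
\widehat{Qq}=\beta\hat q,\qquad\|Qq\|^2=\int\beta\,\hat q^2\,d\rho_{t,s},\qquad\langle Qq,S\rangle=\langle q,S\rangle. \tag{10}
$$
The left sides are computed at $(t',s')$. Thus $Q$ extends to a contraction between the $L^2$ spaces.

**Lemma A.1.** *With probability $1-o(1)$, the graphs $X^{(c)}$ can be coupled with conditionally independent Poisson multigraphs $G^{(c)}$ of densities $(1-4\epsilon)t,\epsilon t,\dots,\epsilon t$ and union $G$, as follows. Each $X^{(c)}$ is a function of $G^{(0)},\dots,G^{(c)}$ and differs from $G^{(c)}$ in $O_P(1)$ edges. Deleting $O_P(1)$ edges or tags changes a polynomial, or $M_f$, by $o_P(\sqrt n)$.*

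We will pass between $X$ and $G$ by this lemma without further comment.

**Lemma A.2.** *Centered polynomials have mean zero. After division by $\sqrt n$ they are jointly asymptotically normal, and their covariances converge to $\langle q,q'\rangle$. This remains true along convergent sequences of $\lambda$ and of kernels.*

**Lemma A.3.** *Let $f$ be a bounded function of the ball $B$ of a fixed radius about the root. There are vertex-rooted polynomials $f_k$ such that $f_k=f$ when $|B|\le k$, and $|f_k|\le4^{|B|}\sup|f|$. If $f$ is observable, even, centered, or free of weights and tags, then so is $f_k$.*

**Lemma A.4.** *Let $f$ be a control function.*

*(a) There are $q_k\in\mathcal P$ with $\lim_k\limsup_nn^{-1}\mathbb E(M_f-q_k(G))^2=0$. Thus $M_f$ defines an element of $\mathcal H_t$, and the normal limit in Lemma A.2 extends to it.*

*(b) $\langle M_f,q\rangle=\mathbb E[f(T)D_Vq(T)]$ for every $q\in\mathcal P$.*

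*(c) For every real $\xi$, $\ \mathbb E[e^{i\xi M_f/\sqrt n}\mid G,w]\to e^{-\xi^2\|M_f\|^2/2}$ in $L^1$.*

Let $U_t\in\mathcal H_t$ be the component of $S$ orthogonal to the linear space of all $M_f$. By (3),
$$J(t)=\|U_t\|^2=\langle U_t,S\rangle.$$

**Lemma A.5.** *If $t_0<t$, then $Q_tU_{t_0}$ is orthogonal to every $M_f$, and*
$$
\|Q_tU_{t_0}\|^2\le J(t_0)=\langle Q_tU_{t_0},S\rangle,\qquad\|U_t-Q_tU_{t_0}\|^2\le J(t)-J(t_0).
$$

### A.1 Proofs of Basic Lemmas

*Proof of Lemma A.1.* Give each pair joined in $G$ the smallest color present. Each color then has its required probability up to a factor $1+O(1/n)$. The squared Hellinger distance is $O(n^{-3})$ per pair, so the total variation distance is $O(n^{-1/2})$. The expected number of edges parallel to another edge is $O(1)$. All degrees and tag counts are at most $O_P(\log n)$, which gives the last claim. ∎

*Proof of Lemma A.2.* Each shape contributes a multiple of $\int\phi\,d\rho=0$ to the mean. Terms with disjoint vertex sets are independent. In a covariance, overlapping pairs whose union is a tree contribute $n\langle q,q'\rangle+O(1)$, by (7). The other pairs contribute $O(1)$.

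A nonzero joint cumulant comes from terms whose union is connected. If the union has $m$ vertices, at least $m-1$ distinct pairs must be joined, so the cumulant is $O(n^{1-m})$. Every cumulant of $q(G)$ is therefore $O(n)$, which proves normality. ∎

*Proof of Lemma A.3.* Möbius inversion gives $f=\sum_{o\in F\subseteq B}\psi(F)$, where $\psi(F)=\sum_L(-1)^{|L|}f(F-L)$. Here $L$ ranges over sets of non-root leaves of $F$, with tags counted as leaves. We have $|\psi(F)|\le2^{|F|}\sup|f|$, and $B$ has at most $2^{|B|}$ subtrees. Keep the terms with $|F|\le k$. The listed properties pass to each term $f(F-L)$. ∎

*Proof of Lemma A.4.* Let $\mathbb E_v$ denote expectation over $\sigma_v$ given everything else. The conditional weights of the two values are
$$
e^{-y_v\sigma_v}\prod_{j\sim v}(1+\lambda\sigma_v\sigma_j),\qquad y_v=t\lambda w_vY+O(1/n),\qquad Y=n^{-1}\sum_jw_j\sigma_j.
$$
By (2), $\mathbb E_vf_v=-y_vr_v+O(y_v^2)$, where $r_v$ is bounded, local and odd under the global flip. The sum $\sum_vw_vr_v$ has mean zero, has variance $O(n)$ by (6), and is bounded by $Cn$. Its $L^4$ norm is thus $O(n^{3/4})$. Since $\|Y\|_{L^4}=O(n^{-1/2})$,
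$$
\Big\|\sum_v\mathbb E_vf_v\Big\|_{L^2}=O(n^{1/4}). \tag{11}
$$

(a) By (2), $f$ is centered. Let $q_k=\sum_vf_k(G,v)$, with $f_k$ from Lemma A.3, and let $R$ be the radius of $f$. By (6) and local convergence,
$$\limsup_nn^{-1}\operatorname{Var}(M_f-q_k)\le\mathbb E\big[C^{|B|};\,|B|>k\big],$$
where $B$ is the ball of radius $2R$ in $T$. This tends to zero as $k\to\infty$. The mean is controlled by (11).

(b) By (11), we may replace $f_v$ by $f_v-\mathbb E_vf_v$ in $n^{-1}\mathbb E[M_fq(G)]$. Since $q(G-v)$ does not depend on $\sigma_v$, we may then replace $q(G)$ by $q(G)-q(G-v)$. Local convergence gives the claim.

(c) Write $M=M_f/\sqrt n$ and $\Psi(\xi)=\mathbb E[We^{i\xi M}]$, where $W$ is any function of $(G,w)$ with $|W|\le1$. Let $\Delta_v=M_f(G)-M_f(G-v)$. The same two replacements give
$$
\begin{aligned}
\mathbb E[WMe^{i\xi M}]&=n^{-1/2}\sum_v\mathbb E\big[W(f_v-\mathbb E_vf_v)\,e^{i\xi M}(1-e^{-i\xi\Delta_v/\sqrt n})\big]+o(1)\\
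&=i\xi\,\mathbb E\Big[We^{i\xi M}\,n^{-1}\sum_vf_v\Delta_v\Big]+o(1).
\end{aligned}
$$
The average converges in $L^2$ to a constant $c$. Hence $\Psi'=-c\xi\Psi+o(1)$, uniformly in $W$ and in bounded $\xi$. It follows that $\Psi(\xi)=e^{-c\xi^2/2}\,\mathbb EW+o(1)$. Taking $W=1$ shows that $c=\|M_f\|^2$. ∎

*Proof of Lemma A.5.* Let $T_0$ be the cluster of the root after thinning $T$ from density $t$ to $t_0$. Let $\tilde f$ be the conditional mean of $f(T)$ given the shape and spins of $T_0$. It is bounded, local and even.

If $\chi(T_0)$ does not depend on $\sigma_o$, then $\mathbb E[\tilde f\chi]=\mathbb E[f\chi]=0$. So $\tilde f$ is a control function. For $q\in\mathcal P$, Lemma A.4(b) gives
$$\langle M_f,Q_tq\rangle=\mathbb E[f(T)D_Vq(T_0)]=\langle M_{\tilde f},q\rangle.$$
Letting $q\to U_{t_0}$ proves the orthogonality. The next two relations follow from (10). Finally, orthogonality gives $\langle U_t,Q_tU_{t_0}\rangle=\langle S,Q_tU_{t_0}\rangle=J(t_0)$, and we expand the square. ∎

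## Appendix B. Proofs of Main Theorems and Propositions

### B.1 Proof of Proposition 3.1

We use the weak recovery theorem of Gulikers, Lelarge and Massoulié (2017). It states that under Assumption 1, at any density above $t_c$, there is $c>0$ such that with probability tending to one some thresholded vector in step 2 satisfies $|n^{-1}\sum_j\tau^0_j\sigma_j|\ge c$.

A Taylor expansion shows that the likelihood ratio for the complete data $(X,w,\sigma)$ is
$$
\Lambda_n(h_n)=\exp\big(h_nS/\sqrt n-h_n^2J_0/2+o_P(1)\big). \tag{12}
$$
Local alternatives are therefore contiguous, and weak recovery holds under them with the same $c$.

With $\bar w=n^{-1}\sum_jw_j$, define for each candidate $\tau$
$$a=(n\bar w)^{-1}\sum_jw_j\tau_j,\qquad\mu=(n\bar w)^{-1}\sum_jw_j\sigma_j\tau_j.$$
The $N_j$ are conditionally independent Poisson variables with means $\gamma w_j+o_P(1)$, where $\gamma=\epsilon t\,\mathbb Ew/2$. So the candidate built from the good $\tau^0$ and a fixed $m$ has
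$$\bar w\mu=n^{-1}\sum_j\tau_j^0\sigma_j\,w_je^{-\gamma w_j}(\gamma w_j)^m/m!+o_P(1).$$
By the Weierstrass theorem, a finite combination of the functions $w^{m+1}e^{-\gamma w}$ is within $c/2$ of $1$ on the support of $\nu$. Hence some candidate has $|\mu|\ge c'>0$, with probability tending to one.

In a fresh graph, the mean of $\tau$ over a neighbor of $i$ is $a+\lambda_n\mu\sigma_i+O_P(n^{-1/2})$. The averages of $w_i\sigma_i$ and $w_i^2\sigma_i$ are $O_P(n^{-1/2})$. Bounded sums over edges, or over paths of length two, have conditional variance $O(n)$. Therefore
$$
(\hat a,\hat c_1,\hat c_2)=(a,\ \lambda_n\mu^2,\ \lambda_n^2\mu^2)+O_P(n^{-1/2}). \tag{13}
$$
On $X^{(2)}$, Bernstein's inequality gives $\hat c_1=\lambda\mu^2+o_P(1)$ uniformly over the at most $(n+1)^2$ candidates. The chosen $\tau$ thus has $|\mu|\ge c'/2$ with probability tending to one. Applying (13) on $X^{(3)}$ proves (a).

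For small $\eta$, no clipping occurs in step 5 with probability tending to one. Run that step on $G^{(4)}$ and condition on everything else. The numbers of tags of sign $\omega$ at the nodes $i$ are independent Poisson variables, with means
$$
\frac{\epsilon\eta t}{4n}\sum_{j\ne i}\kappa_{ij}\Big(1+\omega\eta\frac{\tau_j-\hat a}{|\hat c_2|^{1/2}}\Big)
=\frac s2w_i\Big(1+\eta\omega\sigma_i\operatorname{sign}(\lambda\mu)+O_P(n^{-1/2})\Big).
$$
The error is uniform in $i$ and in small $\eta$. After the global sign is corrected, the squared Hellinger distance from ideal tags is $O_P(s)=O_P(\eta)$. This proves (b). ∎

### B.2 Proof of Theorem 3.1

Both main theorems rest on the following result, proved in Appendix C. Let $\mathcal K$ be the span of the $g_\alpha(\lambda)$. Expanding kernels in products of tag signs shows that $\mathcal K$ is the space of observable, even, centered polynomials.

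**Theorem B.1.** *Let $t_0<t_1$, $s>0$ and $0<\eta<1$. Then $Q_{t_1}U_{t_0}$ lies in the closure of $\mathcal K$ in $L^2(\rho_{t_1,s})$. If $t_0<t_c$, then $J(t_0)=0$.*

Put $t_1=(1-4\epsilon)t$. By Proposition 3.1(b), we may use ideal tags at a cost $\delta(\eta)+o(1)$ in probability. The global sign does not affect (4).

The kernels of the $g_\alpha$ are linearly independent, so their Gram matrix $\Omega_0$ is invertible. By (5), (9) and the law of large numbers, $\Omega/n\to\Omega_0$ in probability.

The kernel of $g_\alpha(\lambda)$ integrates to zero for every $\lambda$. Differentiating this identity shows that $\Gamma/n\to\Gamma_0=(\langle g_\alpha,S\rangle)_\alpha$. By Proposition 3.1(a),
$$g(\tilde\lambda)=g(\lambda_n)-(\tilde\lambda-\lambda_n)\Gamma+O_P(1).$$
With $J^{(k)}=\Gamma_0^T\Omega_0^{-1}\Gamma_0$, we obtain $\hat I/n\to J^{(k)}$ and
$$
\sqrt n(\hat\lambda-\lambda_n)=\frac{\Gamma_0^T\Omega_0^{-1}g(\lambda_n)}{J^{(k)}\sqrt n}+o_P(1)\ \Rightarrow\ N(0,1/J^{(k)}).
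$$
For $k\ge5$ the patterns include an edge with one tag at each end, so $J^{(k)}>0$. This proves the second assertion.

The number $J^{(k)}$ is the squared norm of the projection of $S$ on the patterns of size at most $k$. Take $t_c<t_0<t_1$. Then $J(t_0)>0$ by Theorem 3.2(a), whose proof does not use Theorem 3.1. Theorem B.1 and Lemma A.5 give
$$
\lim_kJ^{(k)}\ge\frac{\langle Q_{t_1}U_{t_0},S\rangle^2}{\|Q_{t_1}U_{t_0}\|^2}\ge J(t_0).
$$
Now let $t_0\uparrow t_1$, then $\eta\to0$, and then $\epsilon\to0$. ∎

### B.3 Proof of Theorem 3.2

Monotonicity follows from Lemma A.5, and vanishing below $t_c$ from Theorem B.1. To see that $J<J_0$, let $f=\sigma_o\sigma_j-\lambda$ when $o$ has a single neighbor $j$, and $f=0$ otherwise. This is a control function, and $\langle M_f,S\rangle=\mathbb P(\deg o=1)>0$. We prove positivity after (b).

**Splitting the score.** Let $t>t_c$ be a continuity point and let $\delta>0$. We claim that there are a control function $f$ and a randomized statistic $Z_n^\delta$ of $X$ with
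$$
\|S-M_f-U_t\|\le\delta,\qquad\limsup_n\mathbb P\big(|(S-M_f)/\sqrt n-Z_n^\delta|>\delta\big)\le\delta. \tag{14}
$$
Make the following choices, in order.

- Take $t_c<t_0<t_1=(1-4\epsilon)t$ with $J(t)-J(t_0)$ small.
- Take $f$ with $S-M_f$ close to $U_t$, and $q\in\mathcal P$ close to $U_{t_0}$.
- Take $\eta$ with $\delta(\eta)$ small.
- By Theorem B.1, take $p\in\mathcal K$ close to $Q_{t_1}q$.

Consider the four statistics
$$
S-M_f,\qquad(Q_tq)(G),\qquad(Q_{t_1}q)(G^{(0)}),\qquad p(G^{(0)},\text{ideal tags}).
$$
Consecutive ones differ in mean square by an arbitrarily small multiple of $n$. For the first pair this is Lemma A.5, and for the last pair it is the choice of $p$.

For the middle pair, the second statistic is the conditional mean of the third given $(G,w,\sigma)$. Their mean squared difference, divided by $n$, tends to $\|Q_{t_1}q\|^2-\|Q_tq\|^2$. This is small, because $\|Q_{t_1}q\|\le\|q\|$ and both $\|q\|^2$ and $\|Q_tq\|^2$ are close to $J(t)$.

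Let $\sqrt nZ_n^\delta$ be $p$ evaluated on $X^{(0)}$ with the tags of Algorithm 1. Proposition 3.1(b) now gives (14). For $t<t_c$ we have $U_t=0$, and (14) holds with $Z_n^\delta=0$.

**Proof of (b).** Let $\delta\to0$ slowly in (14) and apply Lemma A.4(c). We get
$$S/\sqrt n=Z_n+M_n+o_P(1).$$
Here $Z_n\Rightarrow N(0,J)$ is a randomized statistic of $X$. Given $X$, $w$ and the randomization, the law of $M_n$ converges in probability to $N(0,J_0-J)$.

The ratio $L_n(h)$ is the conditional mean of $\Lambda_n(h)$ given these same variables. Insert the decomposition into (12), truncate $\Lambda_n(h)$ at a constant, and let the constant grow. This yields
$$
L_n(h)\ge e^{hZ_n-h^2J_0/2}\,e^{h^2(J_0-J)/2}-o_P(1)=e^{hZ_n-h^2J/2}-o_P(1).
$$
The left side has mean one, and so does the limit law of the right side. The two sides therefore differ by $o_P(1)$.

To remove the randomization, replace $Z_n$ by $\log L_n(1)+J/2$. The argument is the same if we do not condition on $w$.

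**Positivity.** Suppose that $J(t)=0$ at a continuity point $t>t_c$. By (b), the laws under $\lambda$ and $\lambda+h/\sqrt n$ merge in total variation for every $h$. For large $h$ this contradicts Proposition 3.1(a). Continuity points are dense and $J$ is monotone, so $J>0$ on $(t_c,\infty)$.

**Proof of (c).** The Hájek–Le Cam theorem states that an expansion as in (b), with information $J>0$, makes $R(J)$ a lower bound on the local minimax risk (Ibragimov and Has'minskii, 1981, Section II.12). By thinning, an estimator at density $t$ gives a randomized estimator with the same risk at any $t'>t$. Apply the theorem at continuity points $t'\downarrow t$. ∎

## Appendix C. Proof of Theorem B.1

Fix $t'\in(t_0,t_1)$. Until the last step we work at density $t'$ and tag rate $s'=s/2$. Let $g=Q_{t'}U_{t_0}$. Choose $q_j\in\mathcal P$ converging to $U_{t_0}$, and put $g_j=Q_{t'}q_j$.

**Step 1: $g$ has gradients.** On trees without tags, $|F|(t_0/t')^{\#\text{edges}}$ is bounded. By (10),
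$$\int|F|\,(\hat g_j-\hat g)^2\,d\rho\to0.$$
By (8), the gradients $D_Vg_j$ and $D_Eg_j$ converge in $L^2$. Call the limits $D_Vg$ and $D_Eg$. They are even and free of weights and tags.

A subtree containing $o$ either contains the joining edge or does not. Hence, for each $g_j$,
$$
D_Vg_j(T\oplus T')-D_Vg_j(T)=D_Eg_j(T,T')=D_Vg_j(T'\oplus T)-D_Vg_j(T'). \tag{15}
$$
By (5) and (15), $D_Vg_j$ converges in $L^2$ even with the weight $1+\deg o$. Therefore (15) holds almost surely for $g$.

**Step 2: the gradient is observable.** Lemmas A.4(b) and A.5 give $\mathbb E[f\,D_Vg]=0$ for every control function $f$.

Let $\mathbb E_o$ average over $\sigma_o$ given the rest of the untagged tree. If $\chi$ is a bounded, local, even function of the shape and spins, then $\chi-\mathbb E_o\chi$ is a control function. So $D_Vg-\mathbb E_oD_Vg$ is orthogonal to all such $\chi$, and it vanishes. Thus $D_Vg$ is almost surely unchanged by flipping the root spin.

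We extend this to every vertex by induction on its depth $r$. By (5), it suffices to flip a vertex of $T\oplus T'$ that lies at depth $r-1$ in $T'$. By (15),
$$D_Vg(T\oplus T')=D_Vg(T)+D_Vg(T'\oplus T)-D_Vg(T').$$
The first term does not involve the flipped vertex. In the other two it has depth $r-1$. Flips preserve null sets because $|\lambda|<1$, so the induction goes through.

Hence $D_Vg$ is invariant under all finite sets of flips. By Lemma D.1, it is almost surely a function of the shape and the tag signs.

If $t_0<t_c$, choose $t'<t_c$. Lemma D.1 then makes $D_Vg$ a function of the shape alone. Its conditional mean given the shape is zero, so $D_Vg=0$. By (8), $g=0$, and so $J(t_0)=\langle g,S\rangle=0$.

**Step 3: recovering $g$ from its gradient.** For a rooted polynomial $u$, let $\Sigma u$ be the polynomial $\sum_xu(G,x)$. Define a vertex-rooted polynomial
$$
\partial u(T)=
\begin{cases}
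t'\,\mathbb E_{T'}\big[\kappa_{oo'}\{u(T'\oplus T)-u(T')\}\big]&\text{(vertices)},\\
t'\,\mathbb E_{T'}\big[\kappa_{oo'}u(T,T')\big]&\text{(edges)},\\
\frac{s'}2\sum_\omega w_o(1+\eta\omega\sigma_o)\,u(T,\omega)&\text{(tags)}.
\end{cases}
$$
In all three cases,
$$
\widehat{\Sigma u}(F)=\sum_{x\in F}\hat u(F,x)+\widehat{\Sigma\partial u}(F). \tag{16}
$$

To prove (16), note that the left side integrates $\psi(F',x)$ over $F'\supseteq F$ and $x\in F'$. The terms with $x\in F$ give the first sum. If $x\notin F$, let $F''$ be the component of $F'-x$ that contains $F$, and let $v$ be its vertex adjacent to $x$. Integrating over $F'\setminus F''$ gives the kernel of $\partial u$ at $(F'',v)$. Integrating over $(F'',v)$ then gives the second term.

Fix $\delta>0$. By Step 2 and Lemma A.3, there is an observable vertex-rooted polynomial $u$ with
$$\mathbb E[(1+\deg o)(u-D_Vg)^2]\le\delta^2.$$
Put $\Delta(T,T')=u(T\oplus T')-u(T)$, and define
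$$
u^*(T,T')=\tfrac12\{\Delta(T,T')+\Delta(T',T)\},\qquad r(T,T')=\Delta(T',T)-u^*(T,T').
$$
Then $u^*$ is an observable edge-rooted polynomial. By (5) and (15), both $\Delta(T,T')$ and $\Delta(T',T)$ are within $C\delta$ of $D_Eg$ in $L^2$. Hence $\|u^*-D_Eg\|\le C\delta$ and $\mathbb Er^2\le C\delta^2$.

Now use the bilinear form of $\kappa$:
$$
\partial u-\partial u^*=t'w_o\{c_0(T)+\lambda\sigma_oc_1(T)\},\qquad c_0=\mathbb E_{T'}[w_{o'}r],\quad c_1=\mathbb E_{T'}[w_{o'}\sigma_{o'}r].
$$
Both $c_0$ and $c_1$ are observable vertex-rooted polynomials. Define the observable tag-rooted polynomial
$$c(T,\omega)=\frac{t'}{s'}\Big\{c_0(T)+\frac{\lambda\omega}{\eta}\,c_1(T)\Big\}.$$
It satisfies $\partial c=\partial u-\partial u^*$ and $\|c\|\le C\delta$. The constants may depend on $s$ and $\eta$, but not on $\delta$.

Consider the observable polynomial
$$p=\Sigma u-\Sigma u^*-\Sigma c.$$
The last terms in (16) cancel. Since $F$ has one more vertex than it has edges,
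$$
\hat p(F)-\hat g(F)=\sum_{v\in F}\{\hat u(F,v)-\hat g(F)\}-\sum_{e\in F}\{\widehat{u^*}(F,e)-\hat g(F)\}-\sum_{\text{tags }x\in F}\hat c(F,x).
$$
There are $|F|$ summands. The Cauchy–Schwarz inequality and (8) give
$$
\int\frac{(\hat p-\hat g)^2}{|F|}\,d\rho\le\|u-D_Vg\|^2+\|u^*-D_Eg\|^2+\|c\|^2\le C\delta^2.
$$

**Step 4: conclusion.** Lift from $(t',s/2)$ to $(t_1,s)$. The product $|F|\beta(F)$ is now bounded over all marked trees. So (10) gives
$$\|Qp-Q_{t_1}U_{t_0}\|\le C\delta.$$
Split the observable polynomial $Qp$ into an odd part, a part whose kernel depends only on the shape, and a part in $\mathcal K$. The first two are orthogonal to every even, centered polynomial, by flip symmetry and by (7) respectively. Dropping them cannot increase the distance to $Q_{t_1}U_{t_0}\in\mathcal H_{t_1}$. Since $\delta$ was arbitrary, the theorem follows. ∎

## Appendix D. Supplementary Lemma for Theorem B.1

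Let $\mathcal O$ be the $\sigma$-field generated by the shape of $T$ and its tag signs. Let $\mathcal O_R$ be generated by $\mathcal O$ and the spins at depth at least $R$.

**Lemma D.1.** *If $s,\eta>0$, then $\bigcap_R\mathcal O_R=\mathcal O$ up to null sets. If $t<t_c$, this also holds without tags.*

The proof follows the degradation method of Yu and Polyanskiy (2024). We include it because our tag counts are correlated with the degrees.

*Proof.* Condition on the untagged shape and fix $R$. For a vertex $v$, let $A_v$ be the posterior mean of $\sigma_v$ given the tags in its subtree at depths less than $R$. Let $B_v$ be the posterior mean when the spins of that subtree at depth $R$ are also given.

We identify a symmetric binary-input channel with its posterior mean $W$. Write $W\succeq W'$ if $\mathbb E\varphi(W)\ge\mathbb E\varphi(W')$ for all even convex $\varphi$. This is the Blackwell order, so it is preserved when conditionally independent channels are combined, an operation we denote by $\otimes$.

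The stringy tree lemma of Evans, Kenyon, Peres and Schulman (2000, Section 6) states that for $\gamma\in[0,1]$,
$$
\gamma W_1\otimes\cdots\otimes\gamma W_m\succeq\gamma\,(W_1\otimes\cdots\otimes W_m). \tag{17}
$$
They prove it for binary symmetric channels. Every symmetric channel is a mixture of these with an observed crossover probability, so it holds as stated.

Fix $\zeta<1$. Choose $m$ so that the majority of $m$ tags has correlation at least $\zeta$ with the spin. Given the tree, the tag counts are independent. Each is at least $m$ with probability at least some $b>0$, because the weights are bounded below.

Suppose that $A_c\succeq\gamma B_c$ for all children $c$ of $v$, with $\gamma\le\zeta$. Apply (17) to the children's channels and to the tags at $v$. This gives $A_v\succeq\gamma B_v$, conditionally on the number of tags at $v$.

Put $\gamma'=\gamma+b(\zeta-\gamma)$, and consider $\mathbb E\varphi(A_v)-\mathbb E\varphi(\gamma'B_v)$ given that number.

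- With at least $m$ tags, $\mathbb E|A_v|\ge\zeta$. The difference is then at least $\varphi(\zeta)-\varphi(\gamma')\ge(\zeta-\gamma')\varphi'(\gamma')$.
- Otherwise, it is at least $\mathbb E\varphi(\gamma B_v)-\mathbb E\varphi(\gamma'B_v)\ge-(\gamma'-\gamma)\varphi'(\gamma')$.

Since $b(\zeta-\gamma')=(1-b)(\gamma'-\gamma)$, averaging gives $A_v\succeq\gamma'B_v$.

Start from $\gamma=0$ at depth $R$ and iterate. At a fixed vertex, the resulting $\gamma$ tends to $\zeta$ as $R\to\infty$. Taking $\varphi(x)=x^2$ gives
$$\limsup_R\mathbb E(B_v-A_v)^2=\limsup_R\big(\mathbb EB_v^2-\mathbb EA_v^2\big)\le1-\zeta^2.$$
Since $\zeta$ was arbitrary, $B_v-A_v\to0$ in $L^2$.

Now suppose there are no tags and $t<t_c$. Evans et al. (2000, Theorem 1.3) bound the mutual information between a vertex and its descendants $r$ generations below by $\lambda^{2r}$ times their number. This bound has mean $O((t/t_c)^r)$, so again $B_v\to0=A_v$.

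Finally, given $\mathcal O_R$, the law of the spins up to a fixed depth $r$ is a continuous function of the $B_v$ at depth $r$. This function is determined by $\mathcal O$ and does not depend on $R$, and each $A_v$ is $\mathcal O$-measurable. Hence $\mathbb E[\chi\mid\bigcap_R\mathcal O_R]$ is $\mathcal O$-measurable for every bounded local function $\chi$ of the shape, spins and tags. Such functions are dense in $L^2$, which proves the lemma. ∎
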